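# Lower Bounds for the Barzilai and Borwein Method When a Small Eigenvalue Lies Below a Spectral Band

Claude

*Autonomous unpublished manuscript*

## Abstract

An isolated small eigenvalue costs the conjugate gradient method only $O(\log\kappa)$ extra iterations, where $\kappa$ is the condition number. We show that it costs the Barzilai and Borwein method a power of $\kappa$ when the top of the spectrum is a band of fixed relative width $\delta$ over which the initial gradient is spread.

For quadratics in Hilbert space, suppose that the initial gradient has positive spectral density almost everywhere on the band and a nonzero component in the lowest eigenspace, and that the first step does not annihilate this component. Then the R-factor is at least $1-12(\kappa\delta^3)^{-1/6}$, whatever the rest of the spectrum may be.

For matrices we prove a bound of the same order for the first $\sqrt N/28$ iterations. It assumes that the gradient is evenly spread over $N$ cells of the band, that the first step is an exact line search, and that $\kappa\delta^3\ge16$. The first assumption holds with high probability for Gaussian data when the eigenvalues fill the band evenly and densely.

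Examples with small $\delta$ show that $(\kappa\delta^3)^{1/6}$ is the exact order of the least number of iterations that can halve the lowest error component. We apply the bound to a preconditioned diffusion problem.

## 1 Introduction

We study the gradient method of Barzilai and Borwein [3] for the problem

$$\min_x\ f(x)=\tfrac12x^tAx-b^tx,$$

where $A$ is symmetric and positive definite (SPD). Our question is which features of the spectrum of $A$ the method can exploit.

The question goes back to Raydan's thesis [12]. He interpreted the method as a shifted power iteration whose shifts pursue the eigenvalues. In his experiments, clustering the spectrum helped, and the preconditioned method competed with the conjugate gradient (CG) method unless the smallest eigenvalue was close to zero. He closed by asking which preconditioners suit the new method. For CG it is enough to gather all but a few eigenvalues into a well-conditioned interval, since each remaining small eigenvalue costs $O(\log\kappa)$ steps [1].

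Global convergence was proved in [12, 13], and R-linear convergence by Dai and Liao [5] and, in Hilbert space, by Azmi and Kunisch [2]. Li and Sun [9] obtained the factor $1-1/\kappa$. Yang and Yuan [16] showed that the worst factor is exactly $(\kappa-1)/(\kappa+1)$, attained from a gradient balanced between two eigenvectors. Convergence is typically superlinear in two dimensions [3], and Gu [7] has characterized superlinear convergence in three.

The closest earlier lower bound is due to Li, Jiang and Hong [8]. Near a specially chosen spectrum they found an attracting cycle, and hence an open set of starting points with only linear convergence. Translating that spectrum towards zero makes these points slow as well.

These lower bounds concern selected starting points. For general large spectra and typical starting points, the only lower bound we know is the one shared by all Krylov methods, and it cannot separate the method from CG.

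In the present work we prove such a separation. For example, let the spectrum be $\{1/\kappa\}\cup[1/2,1]$. Then CG reaches accuracy $\varepsilon$ in $O(\log(\kappa/\varepsilon))$ steps. As $\varepsilon\to0$, the Barzilai and Borwein method needs at least of the order of $\kappa^{1/6}\log(1/\varepsilon)$ steps from every starting point that excites the whole spectrum in the sense of Theorem 4.1. The obstruction comes from the opposite end of the spectrum: how closely the shifts approach the smallest eigenvalue is limited by the cube of the accuracy with which polynomials can resolve the largest.

The paper is organized as follows. In Section 2 we describe the method through the spectral measure of the initial gradient. In Section 3 we reflect the spectrum and obtain an inequality valid for every SPD problem. In Section 4 we derive the lower bounds. In Section 5 we show that their dependence on $\kappa\delta^3$ is sharp. Section 6 treats a differential equation, and Section 7 lists what remains open.

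## 2 The Method and Its Spectral Measure

Throughout, $A$ is an SPD matrix or, more generally, a bounded self-adjoint positive definite operator on a real Hilbert space. We scale it so that the ends of its spectrum are

$$\lambda_{min}=1/\kappa<\lambda_{max}=1,$$

and we assume that $\lambda_{min}$ is an eigenvalue. Arithmetic is exact.

**Algorithm 2.1 (Barzilai and Borwein Method)**

Given $x_0$ and $\alpha_0\in[\lambda_{min},1]$, for $k=0,1,\dots$ and while $g_k=Ax_k-b\ne0$:

1. Set $x_{k+1}=x_k-g_k/\alpha_k$.
2. Set $\alpha_{k+1}=g_k^tAg_k/g_k^tg_k$.

We call the numbers $\alpha_k$ the *shifts*. They all lie in $[\lambda_{min},1]$. An exact line search at the first step corresponds to $\alpha_0=\alpha_1$.

Let $\mu$ be the spectral measure of $g_0$, normalized to have mass one. For a matrix with orthonormal eigenvectors $v_i$, it places the mass $(v_i^tg_0)^2/\|g_0\|^2$ at $\lambda_i$. With $P_k(\lambda)=\prod_{j<k}(\lambda-\alpha_j)$, the gradient $g_k$ is a multiple of $P_k(A)g_0$. Hence

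$$\alpha_{k+1}=\frac{\int\lambda P_k^2\,d\mu}{\int P_k^2\,d\mu}.\tag{2.1}$$

Let $e_k=A^{-1}b-x_k$, and let $d_k$ be the norm of the projection of $e_k$ onto the eigenspace of $\lambda_{min}$. Then

$$\|e_k\|\ge d_k,\qquad d_{k+1}=\frac{\alpha_k-\lambda_{min}}{\alpha_k}\,d_k.\tag{2.2}$$

The second steplength of [3] satisfies (2.1) with $\lambda\,d\mu$ in place of $d\mu$; see [16]. Our lower bounds therefore hold for it too, with $\mu$ taken to be the spectral measure of $A^{1/2}g_0$ and with $\alpha_0=\alpha_1$ where this is required.

## 3 Reflection of the Shifted Power Iteration

Formula (2.1) is the shifted power iteration of [12, Chapter 3]. It commutes with affine changes of $\lambda$, and translations were used for this reason in [8]. We use a reflection, which exchanges the two ends of the spectrum.

Fix $z>1$ and put

$$y=\frac{z-\lambda}{z-\lambda_{min}},\qquad h=\frac{z-1}{z-\lambda_{min}},\qquad t_k=\frac{z-\lambda_{min}}{z-\alpha_k},\qquad d\nu_k=\frac{P_k(\lambda)^2}{P_k(z)^2}\,d\mu.$$

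Then $h\le y\le1$ on the spectrum, and $1\le t_k\le1/h$.

**Lemma 3.1** If $g_k\neq0$, then

$$d\nu_{k+1}=(1-t_ky)^2\,d\nu_k,\qquad\int(1-t_{k+1}y)\,d\nu_k=0.\tag{3.1}$$

Moreover, for $h\le y\le1$ and $1\le t\le1/h$,

$$(1-ty)^2\le\frac{ty}{h},\qquad1-ty+t^2y^2\le\frac{y^2}{h^2}.\tag{3.2}$$

**Proof:** We have $1-t_ky=(\lambda-\alpha_k)/(z-\alpha_k)$, so (3.1) follows from (2.1). Both left sides in (3.2) are at most $\max(1,ty)^2$. Now use $h\le ty\le1/h$ for the first inequality and $\max(1,ty)\le y/h$ for the second. □

Thus the same run is also a run of the method on the operator $zI-A$. We measure its progress there by

$$D_k=t_k\int y^{-2}\,d\nu_k,\qquad\Phi_{k+1}=\int y^{-3}\,d\nu_{k+1}+D_k=\int y^{-3}(1-t_ky+t_k^2y^2)\,d\nu_k.$$

The weight $y^{-3}$ corresponds to the norm in which Raydan and Svaiter [14] proved monotonicity of the Cauchy–Barzilai–Borwein method. Adding a term from the preceding iterate is a familiar device for adaptive steplengths [10]. A different Lyapunov function, built from the two extreme components, is given in [17].

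**Lemma 3.2** If $k\ge1$ and $g_{k-1}\ne0$, then $\Phi_{k+1}\le\Phi_k-\frac12D_{k-1}$. If $\alpha_0=\alpha_1$, then also $\Phi_1\le\int y^{-3}\,d\mu$.

**Proof:** Write $s=t_{k-1}$, $t=t_k$ and $M_i=\int y^i\,d\nu_{k-1}$. By (3.1), $tM_1=M_0$. Hence

$$\begin{aligned}\Phi_{k+1}-\Phi_k&=\int(-ty^{-2}+t^2y^{-1})(1-sy)^2\,d\nu_{k-1}-sM_{-2}\\&=-t\,(M_{-2}-tM_{-1})-s\,(M_{-2}-2tM_{-1}+2t^2M_0).\end{aligned}$$

Using (3.1) again,

$$M_{-2}-tM_{-1}=\int(y^{-2}-t^2)(1-ty)\,d\nu_{k-1}\ge0,\tag{3.3}$$

because the two factors have the same sign. The other bracket is at least $M_{-2}/2$, since $1-2ty+2t^2y^2\ge1/2$. This proves the first claim.

If $t_0=t_1$, then $\Phi_1=\int y^{-3}d\mu-t_1\int y^{-2}(1-t_1y)\,d\mu$, and (3.3) with $k=1$ gives the second claim. □

The next lemma is the main step. It says that a shift close to $\lambda_{min}$ forces a corresponding drop in $\Phi$. Put

$$\tau=\frac{(z-1)^3}{4(z-\lambda_{min})^2}.$$

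**Lemma 3.3** If $k\ge1$ and $g_k\ne0$, then

$$\Phi_{k+2}\le\frac{\alpha_k-\lambda_{min}}{\alpha_k-\lambda_{min}+\tau}\,\Phi_k.$$

**Proof:** Keep the notation of the preceding proof. Let $\beta=1/t$, which is the mean of $y$ under $\nu_{k-1}$, and let $q=(1-\beta)/h^3$. Since $1-\beta=(\alpha_k-\lambda_{min})/(z-\lambda_{min})$, the factor in the statement equals $q/(q+\frac14)$.

Suppose first that $q\le1/2$. By (3.1) and (3.2),

$$\Phi_{k+2}=\int y^{-3}(1-t_{k+1}y+t_{k+1}^2y^2)(1-sy)^2(1-ty)^2\,d\nu_{k-1}\le\frac{s}{h^3}\int(1-ty)^2\,d\nu_{k-1}.$$

A variable with values in $[h,1]$ and mean $\beta$ has variance at most $(1-\beta)(\beta-h)$. Also $\beta-h\le\beta^2$, because $\beta(1-\beta)\le qh^3\le h$. The last integral is therefore at most $(1-\beta)M_0$. Since $sM_0\le D_{k-1}\le\Phi_k$, we obtain $\Phi_{k+2}\le q\,\Phi_k$. This suffices because $q+\frac14\le1$.

Suppose now that $q\ge1/2$. Write $y^{-3}=y^{-2}+(1-y)y^{-3}$. By (3.2),

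$$\int y^{-3}\,d\nu_k\le D_k+\frac{s}{h^3}\int(1-y)\,d\nu_{k-1}=D_k+qsM_0\le D_k+qD_{k-1}.$$

Two applications of Lemma 3.2 now give

$$\Phi_k\le(1+q)(D_{k-1}+D_k)\le2(1+q)(\Phi_k-\Phi_{k+2}).$$

Since $2(1+q)\le4q+1$, it follows that $\Phi_{k+2}\le\frac{4q}{4q+1}\Phi_k$. □

The total drop in $\Phi$ is limited by what any polynomial can achieve on the reflected problem. Define

$$R_k(z)=\min\left\{\frac{\int(z-\lambda)^{-3}Q(\lambda)^2\,d\mu}{\int(z-\lambda)^{-3}\,d\mu}\ :\ \deg Q\le k,\ Q(z)=1\right\}.$$

This is the squared relative residual, in a weighted norm, of the best $k$-step Krylov method for $zI-A$.

**Theorem 3.1** Let $z>1$, $k\ge1$ and $g_k\ne0$. If $\alpha_0=\alpha_1$, then

$$\prod_{j=1}^k\frac{\alpha_j-\lambda_{min}}{\alpha_j-\lambda_{min}+\tau}\ \ge\ R_{k+2}(z)^2.\tag{3.4}$$

For any other $\alpha_0\in[\lambda_{min},1]$, the same holds with $h^4R_{k+2}(z)^2$ on the right.

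**Proof:** The numbers $\Phi_1,\dots,\Phi_{k+1}$ are positive. Multiply the inequalities of Lemma 3.3 for the indices $1,\dots,k$, and use the monotonicity of $\Phi$. The product in (3.4) is at least

$$\frac{\Phi_{k+1}\Phi_{k+2}}{\Phi_1\Phi_2}\ge\left(\frac{\Phi_{k+2}}{\Phi_1}\right)^2.$$

Taking $Q=P_{k+2}/P_{k+2}(z)$ shows that $\Phi_{k+2}\ge R_{k+2}(z)\int y^{-3}d\mu$. Finally, $\Phi_1\le\int y^{-3}d\mu$ when $\alpha_0=\alpha_1$, by Lemma 3.2. In all cases $\Phi_1\le h^{-2}\int y^{-3}d\mu$, by (3.2). □

Notice that if $\tau\ge\lambda_{min}$, then by (2.2) the left side of (3.4) is at most $d_{k+1}/d_1$, provided $d_1>0$. For large $\kappa$ this requires only that $z-1$ be of order $\kappa^{-1/3}$. So the method cannot be fast on $A$ unless Krylov methods are fast on $zI-A$, whose condition number is of order $\kappa^{1/3}$ and whose small eigenvalues come from the top of the spectrum of $A$.

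## 4 Lower Bounds on the Rate of Convergence

In this section $0<\delta<1$, and *the band* is the interval $[1-\delta,1]$. We make no assumption on the location of the eigenvalues below it.

We use three classical inequalities for a real polynomial $Q$ of degree at most $k$; see [4]. Here $T_k$ is the Chebyshev polynomial.

- **Remez.** If $|Q|\le1$ on a subset of an interval $J$ of measure at least $(1-r)|J|$, where $0<r<1$, then on all of $J$
$$|Q|\le T_k\Big(\frac{1+r}{1-r}\Big)\le\Big(\frac{1+\sqrt r}{1-\sqrt r}\Big)^k.$$
- **Chebyshev.** If $|Q|\le1$ on the band and $\eta>0$, then $|Q(1+\eta)|\le T_k(1+2\eta/\delta)\le e^{2k\sqrt{\eta/\delta}}$.
- **Markov.** If $|Q|\le1$ on the band, then $|Q'|\le2k^2/\delta$ there.

### 4.1 A Continuous Band

**Theorem 4.1** Suppose that the absolutely continuous part of $\mu$ has positive density almost everywhere on the band, that $d_0>0$, and that $\lambda_{min}<\alpha_0\le1$. Then Algorithm 2.1 satisfies

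$$\liminf_{k\to\infty}\|e_k\|^{1/k}\ \ge\ 1-12\,(\kappa\delta^3)^{-1/6}.$$

**Proof:** We may assume that $\kappa\delta^3>12^6$. The support of $\mu$ is infinite, so the method does not terminate. Put $\eta=2\kappa^{-1/3}$ and $z=1+\eta$. Then $z^2\le2$, so $\tau\ge\eta^3/8=\lambda_{min}$. Theorem 3.1 gives

$$d_{k+1}\ge h^4d_1R_{k+2}(z)^2,\qquad d_1>0.\tag{4.1}$$

Let $r=\eta/\delta$ and $J=[1-\delta,z]$. Choose $\epsilon>0$ with $\eta+2\epsilon\le r(\delta+\eta)$. Then choose $w>0$ so that the density is at least $w$ on a subset $S$ of the band of measure at least $\delta-\epsilon$.

Let $Q$ have degree at most $k$, with $Q(z)=1$. The part of $S$ on which $Q^2>(w\epsilon)^{-1}\int Q^2d\mu$ has measure at most $\epsilon$. The rest of $S$ has measure at least $(1-r)|J|$, so the Remez inequality gives

$$\int Q^2\,d\mu\ge w\epsilon\left(\frac{1-\sqrt r}{1+\sqrt r}\right)^{2k}.$$

The weight $(z-\lambda)^{-3}$ is bounded above and below on the spectrum. Hence $R_k(z)$ satisfies the same bound with another constant independent of $k$. By (4.1),

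$$\liminf_{k\to\infty}d_k^{1/k}\ge\left(\frac{1-\sqrt r}{1+\sqrt r}\right)^4\ge1-8\sqrt r.$$

Since $\sqrt r=\sqrt2\,(\kappa\delta^3)^{-1/6}$ and $8\sqrt2<12$, the result follows. □

For comparison, suppose that the spectrum consists of $p$ points and a subset of $[1/2,1]$. A Chebyshev polynomial multiplied by $p$ linear factors gives the standard CG estimate

$$\|e_k^{CG}\|_A\le2\kappa^p\,(3-2\sqrt2)^{k-p}\,\|e_0\|_A,\qquad k\ge p.\tag{4.2}$$

With $\delta=1/2$ and the hypotheses of Theorem 4.1, the R-factor of CG is thus below $0.18$ for every $\kappa$, while that of Algorithm 2.1 tends to $1$ as $\kappa\to\infty$.

### 4.2 Matrices and Finitely Many Iterations

Let $K\ge1$. We say that $\mu$ is *$(\delta,K,N)$-spread* if the band is partitioned into $N$ intervals of equal length, called cells, and each cell has mass between $1/(KN)$ and $K/N$.

**Lemma 4.1** Let $\mu$ be $(\delta,K,N)$-spread. Let $k\ge0$ and $m\ge1$ be integers, let $\ell=k+4m$, and suppose that $N\ge16\ell^2$. Then

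$$R_k(1+\delta/m^2)\ge\frac{e^{-5\ell/m}}{64K^2}.$$

**Proof:** Put $\eta=\delta/m^2$, $z=1+\eta$ and $v=z-\lambda$. On the band, $\eta\le v\le2\delta$. Summing over the cells, and using $v\ge\delta$ off the band, we find

$$\int v^{-3}\,d\mu\le\frac1{\delta^3}+\frac K{N\eta^3}+\frac K{2\delta\eta^2}\le\frac{2K}{m^2\eta^3}.\tag{4.3}$$

Write $v=2\delta\sin^2\psi$. The Fejér kernel

$$W=\left(\frac{\sin2m\psi}{2m\sin\psi}\right)^2$$

is a polynomial in $\lambda$ of degree $2m-1$. It equals $1$ at $z$, and $0\le W\le\eta/v\le1$ on the band.

Let $Q$ be admissible in the definition of $R_k(z)$, and put $G=QW^2$. Then $\deg G\le\ell$ and $G(z)=1$. On the band, $G^2\le\eta^3v^{-3}Q^2$.

Let $H$ be the maximum of $|G|$ on the band. The Chebyshev inequality gives $H\ge e^{-2\ell/m}$. By the Markov inequality, $|G|\ge H/2$ on a subinterval of the band of length $\delta/(4\ell^2)$. Since $N\ge16\ell^2$, this subinterval contains at least $N/(8\ell^2)$ whole cells. Therefore

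$$\int v^{-3}Q^2\,d\mu\ge\frac{e^{-4\ell/m}}{32K\ell^2\eta^3}.$$

Divide by (4.3) and use $(\ell/m)^2\le e^{\ell/m}$. □

**Theorem 4.2** Let $\mu$ be $(\delta,K,N)$-spread, let $\kappa\delta^3\ge16$, and let $\alpha_0=\alpha_1$. There is a constant $C$, depending only on $K$, such that

$$\|e_k\|\ \ge\ d_k\ \ge\ d_0\exp\left(-\frac{Ck}{(\kappa\delta^3)^{1/6}}\right)\qquad\text{for }1\le k\le\sqrt N/28.$$

**Proof:** The support of $\mu$ has more than $k$ points above $\lambda_{min}$. Hence $g_k\ne0$, and $\alpha_j>\lambda_{min}$ for $j\le k$.

Let $1\le m\le k$ be an integer and take $z=1+\delta/m^2$, so that $\tau\ge\delta^3/(16m^6)$. We apply Lemma 4.1 with $k+2$ in place of $k$. Then $\ell\le7k$, so $N\ge16\ell^2$. With $\Gamma=70+4\log(8K)$, Theorem 3.1 gives

$$\prod_{j=1}^k\left(1+\frac{\delta^3}{16m^6(\alpha_j-\lambda_{min})}\right)\le e^{\Gamma k/m}.\tag{4.4}$$

Put $L=(\kappa\delta^3/16)^{1/6}\ge1$, so that $\delta^3/(16m^6)=(L/m)^6\lambda_{min}$. Also put

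$$S=\sum_{j=1}^k\log\left(1+\frac{\lambda_{min}}{\alpha_j-\lambda_{min}}\right).$$

By (2.2) and $\alpha_0=\alpha_1$, we have $d_k\ge d_0e^{-2S}$.

If $k\ge L$, take $m=\lfloor L\rfloor$. Then (4.4) gives $S\le\Gamma k/m\le2\Gamma k/L$.

If $k<L$, take $m=k$. For nonnegative numbers $c_j$ we have $\sum c_j\le\prod(1+c_j)$, so (4.4) gives

$$S\le\sum_{j=1}^k\frac{\lambda_{min}}{\alpha_j-\lambda_{min}}\le e^\Gamma(k/L)^6.$$

In both cases $S\le e^\Gamma k/L$. □

Inequality (4.4) also limits the pursuit of eigenvalues described in [12]. For $m\le k$, at most $2\Gamma k/m$ of the shifts $\alpha_1,\dots,\alpha_k$ lie within $\delta^3/(16m^6)$ of $\lambda_{min}$. This holds however well that eigenvalue is separated from the others.

**Corollary 4.1** Let $A$ have order $n$, with $\kappa\delta^3\ge16$. Suppose that each of the $N$ cells contains between $n/(K_0N)$ and $K_0n/N$ eigenvalues, counted with multiplicity, where $K_0\ge1$. Let $g_0$ be a standard Gaussian vector and let $\alpha_0=\alpha_1$. Then the conclusion of Theorem 4.2 holds, with $K=4K_0$, with probability at least

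$$1-2(N+1)\,e^{-n/(16K_0N)}.$$

**Proof:** A chi-square variable with $j$ degrees of freedom lies in $[j/2,2j]$ except with probability at most $2e^{-j/16}$. Apply this to $\|g_0\|^2$ and to the part of it belonging to each cell. □

## 5 Sharpness of the Bound

By Theorem 4.2, halving $d_k$ takes at least a constant times $(\kappa\delta^3)^{1/6}$ iterations when $N$ is large. We now show that this order is attained by the unmodified method.

The plan is to steer about $m$ shifts to the nodes of a Gauss rule on the band. This confines the band's share of the gradient to a window of width $O(\delta/m^2)$. Two further steps then produce a shift within $O(\delta^3/m^6)$ of the smallest eigenvalue. Sweeping through Gauss nodes is the idea of Fletcher's limited memory method [6]. Here Algorithm 2.1 has to be made to perform the sweep by itself, and we arrange this with auxiliary eigenvalues of small weight.

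Since (2.1) is affine invariant, we first work with the smallest eigenvalue at $0$. On the band we write $\lambda=1-\delta u$, with $0\le u\le1$. In asymptotic statements $\delta\to0$ and all other parameters are fixed.

### 5.1 A Seven-Step Cycle

A *state* is a triple $(\rho,\theta,r)$, where $\rho$ is a probability measure on $[0,1]$ with polynomial density and $\theta,r>0$. We write $\bar\rho$ for the mean of $\rho$.

Rescale $P_k^2\mu$ so that the band has mass one. We say that the iteration is in the state $(\rho,\theta,r)$ at step $k$ if:

- $\alpha_k=1-\delta(\theta+o(1))$;
- the distribution of $u$ on the band tends to $\rho$;
- the mass at $0$ is $\delta(r+o(1))$, and all remaining mass is $O(\delta^2)$.

In that case $\alpha_{k+1}=1-\delta(\theta'+o(1))$, where $\theta'=\bar\rho+r$. Put

$$Z=\int(u-\theta)^2\,d\rho,\qquad Z'=\int(u-\theta)^2(u-\theta')^2\,d\rho.$$

A *control* is a pair $(a,w)$ with $0<a<1$ and $w>0$. With $c=1-a$, define

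$$p=\frac{Z+ac^2w}{r},\quad p'=\frac{ac^4w}{r},\quad\xi=\frac{ra^4p^2p'^2}{c^4Z'},\quad\varphi=\frac{ra^3p^4}{c^2p'Z'},\quad\gamma=\frac{1+a\varphi}{1+\varphi}.\tag{5.1}$$

The *successor* of the state under this control is given by

$$d\rho^+=\frac{(u-\theta)^2(u-\theta')^2}{Z'}\,d\rho,\qquad\theta^+=\overline{\rho^+}+\xi,\qquad r^+=\frac{\xi\,\gamma^2}{(1-\gamma)^2}.\tag{5.2}$$

Notice that $a<\gamma<1$. For fixed $a$, the number $\xi$ increases from $0$ to $\infty$ with $w$. We may therefore prescribe $a$ and $\xi$ instead of $a$ and $w$.

**Lemma 5.1** Start from the state $(du,5/2,2)$ and apply controls $(a_j,w_j)$, $j=1,\dots,J$. Let $\gamma_j$ be the corresponding values of $\gamma$, and assume that $a_j\notin\{a_i,\gamma_i\}$ whenever $i<j$. Then for small $\delta$ there is a measure $\mu$, not normalized, consisting of:

- unit mass distributed uniformly on the band;
- mass $2\delta$ at $0$;
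- two atoms of mass $O(\delta^2)$ within $O(\delta)$ of each $a_j$.

For this measure, the iteration (2.1) with $\alpha_0=\alpha_1$ is at step $7J$ in the final state given by (5.2). Moreover, $P_{7J}$ vanishes at all $2J$ auxiliary atoms.

**Proof:** Place the $j$th pair of atoms at $a_j$ and at $a_j'=a_j-\zeta_j\delta$, with masses $\hat w_j\delta^{4j-2}$ and $\hat v_j\delta^{4j-1}$. The positive numbers $\hat w_j,\zeta_j,\hat v_j$ will be chosen below. At step $0$ the state is $(du,5/2,2)$.

We first study a modified iteration, in which $\alpha_{7j-3}$ and $\alpha_{7j-2}$ are set equal to $a_j'$ and $a_j$, and all other shifts obey (2.1).

Let $k=7(j-1)$, and drop the index $j$. Assume inductively that the iteration is in a state $(\rho,\theta,r)$ at step $k$ and that the earlier pairs have been annihilated. Assume also that, after rescaling, the current pair has masses asymptotic to $w\delta^2$ and $v\delta^3$, and that pair $j+i$ has masses of exact orders $\delta^{2+4i}$ and $\delta^{3+4i}$.

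Row $i$ of the following table gives the leading terms of the masses of $P_{k+i}^2\mu$, in this scale. Row $i+1$ is obtained from row $i$ on multiplying by $(\lambda-\alpha_{k+i})^2$. The mean of row $i$ is the value that (2.1) assigns to $\alpha_{k+i+1}$. The later pairs have mass $O(\delta^6)$ throughout and affect no entry.

| $i$ | at $0$ | at $a'$ | at $a$ | band | mean |
|---|---|---|---|---|---|
| 0 | $r\delta$ | $v\delta^3$ | $w\delta^2$ | $1$ | $1-\theta'\delta$ |
| 1 | $r\delta$ | $vc^2\delta^3$ | $wc^2\delta^2$ | $Z\delta^2$ | $p\delta$ |
| 2 | $r\delta$ | $vc^4\delta^3$ | $wc^4\delta^2$ | $Z'\delta^4$ | $p'\delta$ |
| 3 | $rp^2\delta^3$ | $va^2c^4\delta^3$ | $wa^2c^4\delta^2$ | $Z'\delta^4$ | $a'+E\delta$ |
| 4 | $rp^2p'^2\delta^5$ | $va^4c^4\delta^3$ | $wa^4c^4\delta^2$ | $Z'\delta^4$ | $a+F\delta^2$ |
| 5 | $ra^2p^2p'^2\delta^5$ | $0$ | $wa^4c^4\zeta^2\delta^4$ | $c^2Z'\delta^4$ | $\tilde\gamma$ |
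| 6 | $ra^4p^2p'^2\delta^5$ | $0$ | $0$ | $c^4Z'\delta^4$ | $1-\theta^+\delta$ |

The quantities in the last column are

$$E=\zeta-\frac{p^2}{p'},\qquad F=\frac{cZ'-\zeta va^4c^4}{wa^4c^4},\qquad\tilde\gamma=\frac{1+a\tilde\varphi}{1+\tilde\varphi},\quad\tilde\varphi=\frac{wa^4c^2\zeta^2}{Z'}.\tag{5.3}$$

If $E=0$, then $\tilde\varphi=\varphi$ and $\tilde\gamma=\gamma$.

Only the shifts $\alpha_k$ and $\alpha_{k+1}$ change the limiting distribution on the band. Multiplying row 6 by $(\lambda-\alpha_{k+6})^2$ therefore gives the state (5.2), with $\tilde\gamma$ in place of $\gamma$.

Over the seven steps, the band mass is multiplied by a factor of exact order $\delta^4$. The mass of a later atom near $a_l$ is multiplied by a factor tending to

$$(1-a_l)^4a_l^4(a_l-a)^4(a_l-\tilde\gamma)^2,$$

which is positive when $\tilde\gamma$ is near $\gamma$. This completes the induction. It also shows that $w/\hat w_j$ and $v/\hat v_j$ are positive and depend only on the parameters of the earlier pairs. Consequently we can choose $\hat w_j,\zeta_j,\hat v_j$ successively so that $w=w_j$ and $E=F=0$ in every cycle. Call these the base values.

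It remains to make the forced shifts agree exactly with (2.1). Keep the $\hat w_j$ fixed. Regard the exact residuals

$$\delta^{-1}(\text{mean of row 3}-a_j'),\qquad\delta^{-2}(\text{mean of row 4}-a_j),\qquad j=1,\dots,J,$$

as functions of $\delta$ and of the unknowns $(\zeta_1,\hat v_1,\dots,\zeta_J,\hat v_J)$.

Each mass, divided by the power of $\delta$ shown in the table, is a rational function of these variables. So are the coefficients of the density of $u$, and so are the quantities $(1-\alpha)/\delta$ and $\alpha/\delta$ for the shifts near $1$ and near $0$. By the same induction, all of them are regular at $\delta=0$ near the base values, because each division is by a mass with positive leading term.

The residuals are therefore smooth there, and at $\delta=0$ they equal $E$ and $F$ in (5.3). Their Jacobian with respect to the unknowns, in the order listed, is triangular. Its diagonal entries are $\partial E/\partial\zeta_j=1$ and $\partial F/\partial\hat v_j\ne0$. By the implicit function theorem, for small $\delta$ all residuals vanish at parameters within $O(\delta)$ of the base values. For these parameters the modified iteration is the true one. □

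### 5.2 The Fast Examples

**Theorem 5.1** There is an absolute constant $C_1$ with the following property. Given integers $m\ge4$ and $N\ge1$, and given $\delta_0>0$, there are $\delta<\delta_0$, an SPD matrix $A$ and a starting point such that $\mu$ is $(\delta,2,N)$-spread,

$$\frac{m^6}{2C_1}\le\kappa\delta^3\le\frac{2m^6}{C_1},\qquad d_0\ge0.9\,\|e_0\|,$$

and Algorithm 2.1 with $\alpha_0=\alpha_1$ satisfies $\|e_{7m-3}\|\le\frac12\|e_0\|$.

**Proof:** Let $u_1<\dots<u_m$ be the Gauss–Legendre nodes on $[0,1]$. Bruns's inequality [15, Theorem 6.21.2] gives $u_3\le\sin^2\frac{3\pi}{2m+1}\le23/m^2$.

Let $\rho$ be a probability measure with density proportional to $H(u)\prod_{l>j}(u-u_l)^2$, where $H$ is positive and nonincreasing on $[0,1]$. We claim that

$$\int u^i\,d\rho<u_j^i\qquad\text{for }j\ge2\text{ and }1\le i\le2j-1.\tag{5.4}$$

For $H=1$ the Gauss rule is exact, and it expresses the integral as an average of $u_1^i,\dots,u_j^i$ with positive weights. A nonincreasing weight cannot increase the mean of an increasing function, so (5.4) holds in general. Notice that a factor $(u-\theta)^2$ with $\theta>1$ can be absorbed into $H$.

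*The sweep.* In the first state $\theta=\theta'=5/2$, so both factors in (5.2) are absorbed into $H$.

We choose the controls $i=1,\dots,m-3$ so that the successor has $\theta^+=u_{m+1-i}$ and $r^+>1$. This is possible by induction. Indeed, at stage $i$ the measure $\rho^+$ has the form in (5.4) with $j=m+1-i$, so $\xi=u_j-\overline{\rho^+}$ is positive. With this $\xi$, take $a_i$ larger than $3/4$ and than all earlier values of $\gamma$, and so close to $1$ that $\xi a_i^2/(1-a_i)^2>1$. Then $r^+>1$. The following cycle thus contributes the factor $(u-u_j)^2$ and a factor absorbed into $H$.

*Two preparatory cycles.* For control $m-2$, take $a=2/3$ and $\xi=\Lambda$, and let $\Lambda\to\infty$. Then $p\ge p'\to\infty$, so $\varphi\to\infty$ and $\gamma\to2/3$. The successor has

$$\theta\sim\Lambda,\qquad r\sim\theta'\sim4\Lambda,\qquad Z\sim\Lambda^2,\qquad Z'\sim16\Lambda^4.$$

For control $m-1$, take $a=1/2$ and $\xi=u_3$. By (5.1), $pp'=O(\Lambda^{3/2})$, while $p\ge Z/r\sim\Lambda/4$. Hence $p'=O(\Lambda^{1/2})$, and $\varphi$ is at least of order $\Lambda^{1/2}$. It follows that $\gamma\to1/2$ and $r^+\to u_3$.

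Fix $\Lambda>1$ so large that $u_3\le r^+\le2u_3$. The controls satisfy the hypothesis of Lemma 5.1 with $J=m-1$.

*The long step.* At step $k=7(m-1)$ the state $(\rho,\theta,r)$ has $\rho$ of the form in (5.4) with $j=3$. Hence $\theta\le2u_3$, $\theta'\le3u_3$ and $r\ge u_3$. By Minkowski's inequality,

$$Z'\le\int(u+3u_3)^4\,d\rho\le256\,u_3^4.$$

No auxiliary atoms remain, so the computation in the table now gives

$$\alpha_{k+2}\sim\frac Zr\,\delta,\qquad\alpha_{k+3}\sim\frac{Z'}r\,\delta^3,\qquad\frac{Z'}r\le256\left(\frac{23}{m^2}\right)^3.$$

In $P_{k+4}^2\mu$, the ratio of the band mass to the mass at $0$ is of order $\delta^{-5}$.

Put $C_1=600\cdot23^3$ and $\lambda_0=C_1\delta^3/m^6$. Map the spectrum by $\lambda\mapsto(\lambda+\lambda_0)/(1+\lambda_0)$. The resulting positive definite problem has $\kappa=(1+\lambda_0)/\lambda_0$ and band width $\delta/(1+\lambda_0)$. The product of $\kappa$ and the cube of the band width therefore tends to $m^6/C_1$.

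For small $\delta$ we have $\alpha_{k+3}<\lambda_0/2$ before the map is applied, so (2.2) gives $d_{k+4}\le d_0/3$. In passing from the gradient to the squared error, the other masses are multiplied by $O(\lambda_0^2)=O(\delta^6)$ relative to the lowest one. Hence

$$\|e_0\|=(1+o(1))\,d_0,\qquad\|e_{k+4}\|=(1+o(1))\,d_{k+4},$$

and $k+4=7m-3$. The normalized mass of the band tends to $1$. All the required inequalities thus hold strictly for small $\delta$.

Fix such a $\delta$, and replace the uniform measure on the band by equal atoms on a fine uniform grid containing $1$. Finitely many steps depend continuously on the moments of $\mu$, so the inequalities persist. This gives a matrix $A$. □

For fixed $m$, these examples have $\kappa\to\infty$ and $\kappa\delta^3$ bounded. So in Theorem 4.2, $\delta^3$ cannot be replaced by a smaller power of $\delta$. Letting $m$ grow shows that the exponent $1/6$ of $\kappa\delta^3$ cannot be increased.

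## 6 A Preconditioned Differential Equation

Consider the two-material diffusion problem

$$-(au')'=1\ \text{ on }(0,1),\qquad u(0)=0,\quad u'(1)=0,$$

where $a(t)=1-t$ for $t<1/2$ and $a(t)=1/\omega$ for $t>1/2$. The contrast is $\omega\ge256$.

We use piecewise linear finite elements on a uniform mesh with an even number $n\ge8$ of elements, and we precondition with the stiffness matrix of $-u''$. The relation between this preconditioner and the range of the coefficient is well known [11]. We run the preconditioned method of [12, Algorithm 7.1] from $u=0$, with an exact line search at the first step.

Take the slopes of $u$ as unknowns. The preconditioner becomes a multiple of the identity, and the Euclidean norm becomes a multiple of the $H^1$ seminorm. The method is then Algorithm 2.1 with $A=\mathrm{diag}(a_i)$ and $b=(b_i)$, where $a_i$ and $b_i$ are the averages of $a(t)$ and $1-t$ over element $i$.

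Scale the largest eigenvalue to $1$, so that $\omega/2\le\kappa\le\omega$. The left half of the mesh gives equally spaced eigenvalues filling $[1/2,1]$, each with mass between $3/(4n)$ and $4/n$. With $N=\lfloor n/8\rfloor$, each cell contains between one and nine of them. Hence $\mu$ is $(1/2,22,N)$-spread. Direct substitution also gives $d_0^2\ge\frac12\|e_0\|^2$. Theorem 4.2 and (4.2) yield the following result.

**Corollary 6.1** There are absolute constants $c,C>0$ such that the following holds for this problem and $0<\varepsilon\le1/2$. To reduce the $H^1$ seminorm of the algebraic error by the factor $\varepsilon$, the preconditioned Barzilai and Borwein method needs at least

$$c\,\min\left(\sqrt n,\ \omega^{1/6}\log(1/\varepsilon)\right)$$

iterations. Preconditioned CG needs at most $C\log(\omega/\varepsilon)$.

## 7 Concluding Remarks

Reflecting the shifted power iteration shows that the progress of the method on the smallest eigenvalue is limited by the top of the spectrum. This bears directly on the choice of preconditioner. Leaving one very small eigenvalue below a densely filled band of fixed width is harmless for CG, but it costs the Barzilai and Borwein method a power of $\kappa$. Under our hypotheses, a bounded iteration count requires $\kappa\delta^3$ to be bounded.

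Several questions remain. Theorem 5.1 uses a narrow band and a specially constructed problem. We have not shown that the exponent $1/6$ is attained for fixed $\delta$, or in the asymptotic bound of Theorem 4.1, and typical starting points may well be slower. The constant in Theorem 4.2 is very large, and we have made no attempt to reduce it.

Our argument also needs the band to reach the top of the spectrum, and it needs one steplength formula to be used throughout. It does not cover large outlying eigenvalues or methods that switch between the two formulas.
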